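# Must the Nussbaum Argument Be Monotone? Exponential Adaptive Regulation under Unknown Time-Varying Control Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the control coefficient varies in time and has unknown sign, exponential adaptive designs add damping to keep the argument of the Nussbaum function monotone. We ask whether the closed loop needs this monotonicity or only its proof does. We study the undamped certainty-equivalence controller for integrator chains with matched uncertainty. If one explicit transfer function has uniformly positive real part, monotonicity is unnecessary. Every enhanced Nussbaum function then works for linear plants, and $e^{\xi^2}\sin\xi$ also handles polynomial regressors that do not involve the last state. If instead the nominal loop has a positive lower and a finite upper gain margin, then for every Nussbaum function some admissible coefficient keeps the scaled errors away from zero. For second-order plants with negative damping after scaling, the two conditions are complementary up to one boundary case. If such a plant also has distinct real poles, the failing case admits unbounded solutions from every nonzero initial state, whichever Nussbaum function is used.

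## I. Introduction

Adaptive backstepping [2] regulates nonlinear plants with unknown parameters, but does not assign a convergence rate. Song, Zhao and Krstić [3] obtained an assigned exponential rate without persistent excitation by using exponentially growing adaptation gains. Chen and Astolfi [4] treated rapidly varying parameters when the control direction is known.

An unknown direction is usually handled by a Nussbaum gain $\mathcal N(\xi)$ [5], [6]. The analysis leads to
$$\dot V\le (b\,\mathcal N(\xi)+1)\dot\xi ,\qquad V\ge0. \tag{1}$$
For a constant coefficient $b$, the right side is an exact derivative, so $\xi$ may move in either direction [7]. For a varying coefficient, Chen [9] showed that ordinary Nussbaum functions can fail. He proved boundedness for *enhanced* functions, which are close to the scaling-invariant functions of Logemann and Owens [8], under the hypothesis $\dot\xi\ge0$. Designs with a particular rapidly growing function and no such hypothesis have also been proposed, for example in [10].

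Ye, Wu, Zhao and Song [1] combine these lines of work. They observe that the known-gain control law cannot simply be multiplied by $\mathcal N(\xi)$, because the lemma of [9] would not apply, and they add damping to force $\dot\xi\ge0$. They describe the obstacle as technical. This raises a question that, to our knowledge, has not been studied: *does the undamped controller actually fail, and if so, when?*

We obtain three results.

- **Passivity can replace monotonicity.** We prove a Nussbaum lemma whose argument may reverse infinitely often. For integrator chains with matched uncertainty, it gives exponential regulation under a positive-real condition (Theorem 1).
- **No Nussbaum function overcomes a finite gain margin.** Suppose the nominal loop has stability interval $(g_1,g_2)$ with $0<g_1<g_2<\infty$. A coefficient allowed to vary by any factor above $g_2/g_1$ can then sustain an oscillation of the scaled errors (Theorem 2). At every order $n\ge2$, with fixed backstepping gains, this factor tends to one as the assigned rate grows.
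- **Boundedness can be lost.** For second-order plants with distinct positive poles after scaling and a finite upper gain margin, every Nussbaum function admits unbounded solutions (Theorem 3). In particular, no choice of $\mathcal N$ makes (1) alone imply boundedness.

These results do not contradict [1]. They show that its damping prevents a real instability.

Section II gives the setting and the lemma, and Section III explains the mechanism. Section IV proves the main results, Section V gives examples, and Section VI concludes.

*Notations:* $y^\pm=\max\{\pm y,0\}$, $\underline x_i=[x_1,\dots,x_i]^\top$ and $D=d/dt$. The Laplace variable is $\sigma$. The letter $C$ denotes constants that may change from line to line.

## II. Preliminaries

### A. System Description & Assumptions

For $n\ge2$, consider
$$\dot x_i=x_{i+1}\ \ (i<n),\qquad \dot x_n=(a+\Delta(t))^\top x+\phi^\top(\underline x_{n-1})\theta(t)+b(t)u. \tag{2}$$

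**Assumption 1.** The vector $a$ and the polynomial map $\phi$ are known, and $\phi(0)=0$. The signals $\Delta$ and $\theta$ are piecewise continuous and bounded, with unknown bounds.

**Assumption 2.** The coefficient $b$ is piecewise continuous and takes values in an unknown compact interval that does not contain zero.

The plant is called *nominal* if $\Delta=0$ and $\phi=0$. Then $b$ is its only uncertainty.

Fix a rate $\lambda\ge0$ and gains $k_1,\dots,k_n>0$. Define
$$c_{-1}=0,\qquad c_0=1,\qquad c_i(\sigma)=(\sigma+k_i)c_{i-1}(\sigma)+c_{i-2}(\sigma),$$
$$q(\sigma)=(\sigma-\lambda)^n-\sum_{i=1}^na_i(\sigma-\lambda)^{i-1},\qquad h=c_n-q,\qquad W=\frac{h}{c_{n-1}}.$$

Put $\mu=e^{\lambda t}$ and $\eta=\mu x_1$. The scaled backstepping errors are $s_i=c_{i-1}(D)\eta$, so $s=\mu Tx$ for a constant invertible lower triangular matrix $T$. Since $\deg h\le n-1$, there is a row vector $K$ with $h(D)\eta=Ks$. Then
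$$\dot s=As+B\big[Ks+\mu(bu+\Delta^\top x+\phi^\top\theta)\big]. \tag{3}$$
Here $B=[0,\dots,0,1]^\top$, and $A$ is tridiagonal with diagonal entries $-k_i$, superdiagonal entries $1$ and subdiagonal entries $-1$.

The undamped controller is
$$u=\mathcal N(\xi)\bar u,\qquad \bar u=KTx+\phi^\top\hat\theta,\qquad \dot\xi=\mu s_n\bar u,\qquad \dot{\hat\theta}=\gamma\mu s_n\phi, \tag{4}$$
with $\gamma>0$. The signal $-\bar u$ is the certainty-equivalence law for $b\equiv1$. Because $\xi$ may decrease, $\mathcal N$ always denotes a locally Lipschitz function on all of $\mathbb R$.

*Control objective:* Every solution exists for all $t\ge0$, $s(t)\to0$, and $\xi$ and $\hat\theta$ converge. This implies $|x(t)|+|u(t)|=o(e^{-\lambda t})$.

### B. Enhanced Nussbaum Functions & a Lemma without Monotonicity

**Definition 1.** The function $\mathcal N$ is *enhanced of order* $m\ge1$ if, for both choices of sign,
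$$\limsup_{X\to\infty}\frac{\int_0^X\mathcal N^\pm}{X^m+\int_0^X\mathcal N^\mp}=\infty .$$

Every enhanced function in the sense of [1], [9] has order one, however it is extended to $\xi<0$. The function $e^{\xi^2}\sin\xi$ used in [1] has every order.

**Lemma 1.** Let $b$ satisfy Assumption 2 and let $\mathcal N$ be enhanced of order $m$. On $[0,t_f)$, let $z$ and $\zeta$ be locally absolutely continuous, let $\varrho\ge0$, and let $\xi$ be $C^1$ and bounded below. Suppose that
$$\operatorname{sgn}\dot\xi=\operatorname{sgn}\big(z(z-\zeta)\big),\qquad z\dot z\le b\mathcal N(\xi)\dot\xi+\varrho\quad\text{a.e.},$$
$$\int_0^t(\varrho+|\zeta\dot\zeta|)\le C\Big(1+\max_{[0,t]}\xi^+\Big)^m\quad\text{for all }t<t_f.$$
Then $\xi$ is bounded.

The case $\zeta=0$ is that of a monotone argument.

*Proof:* Replacing $(b,\mathcal N)$ by $(-b,-\mathcal N)$ if necessary, assume $0<\underline b\le b\le\bar b$. Suppose that $\xi$ first reaches a level $X>\xi(0)^+$ at time $t_X$. Call each component $(t_1,t_2)$ of $\{t\in(0,t_X):\dot\xi(t)>0\}$ a *run*.

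On a run, $z$ has a constant sign $\iota$, and $\iota z>(\iota\zeta)^+$. Hence
$$\Psi=\tfrac12\big[z^2-((\iota\zeta)^+)^2\big]\ge0,\qquad \dot\Psi\le b\mathcal N(\xi)\dot\xi+\varrho+|\zeta\dot\zeta|.$$
If $t_1>0$, then $z(z-\zeta)=0$ at $t_1$, which forces $\Psi(t_1)=0$. If $t_1=0$, then $\Psi(t_1)\le z(0)^2/2$. The open interval $J$ swept by $\xi$ during the run therefore satisfies
$$\underline b\int_J\mathcal N^-\le\bar b\int_J\mathcal N^++\Psi(t_1)+\int_{t_1}^{t_2}(\varrho+|\zeta\dot\zeta|). \tag{5}$$

The critical values of a $C^1$ function of one variable form a null set. So the intervals $J$ cover almost all of $(\xi(0),X)$.

Every finite family of intervals has a subfamily with the same union that covers no point more than twice. Sum (5) over such subfamilies and let their unions increase. This gives
$$\underline b\int_{\xi(0)}^X\mathcal N^-\le2\bar b\int_{\inf\xi}^X\mathcal N^++\tfrac12z(0)^2+C(1+X)^m .$$
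By Definition 1, this fails for some large $X$. That level is never reached. ∎

## III. The Basic Ideas

### A. Constant coefficients

For a nominal plant, put $g(t)=-b(t)\mathcal N(\xi(t))$. The closed loop is
$$\dot s=A_gs,\qquad A_g=A+(1-g)BK,\qquad \dot\xi=s_nKs. \tag{6}$$
Equivalently, $q(D)\eta+g\,h(D)\eta=0$, and $A_g$ has characteristic polynomial $q+gh$. Moreover,
$$\frac{d}{dt}\frac{|s|^2}{2}=-\sum_{i=1}^nk_is_i^2+(1-g)\dot\xi . \tag{7}$$

For constant $b$, the last term integrates to a function of $\xi$. If $\mathcal N$ has the Nussbaum property on both half-lines, the usual argument [7] gives the objective for all $\lambda$ and $k_i$. For such functions, every failure below is caused by the variation of $b$.

### B. A varying coefficient in a second-order plant

Let $n=2$ and $\alpha=2\lambda+a_2$. Then $q(\sigma)=\sigma^2-\alpha\sigma+q(0)$ and $h(\sigma)=h_1\sigma+h_0$, where
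$$q(0)=\lambda^2+a_2\lambda-a_1,\qquad h_1=k_1+k_2+\alpha,\qquad h_0=1+k_1k_2-q(0). \tag{8}$$
Suppose that $\alpha>0$ and $h_0<0$. Then $q+gh$ is Hurwitz exactly when
$$g_1:=\frac{\alpha}{h_1}<g<\frac{q(0)}{|h_0|}=:g_2, \tag{9}$$
and $0<g_1<1<g_2$.

At $g=g_1$, the function $\eta=\epsilon\cos\Omega t$ is a solution, with $\Omega^2=q(0)+g_1h_0$. By (7), $\xi$ increases over one period. At $g=g_2$, the constant $\eta=\epsilon$ is a solution, and $\dot\xi=k_1h_0\epsilon^2<0$.

Alternate one oscillation with a rest just long enough to undo the increase of $\xi$. The pair $(s,\xi)$ is then periodic. If $\mathcal N(\xi(0))\ne0$ and $\epsilon$ is small, the periodic coefficient $b=-g/\mathcal N(\xi)$ satisfies Assumption 2 and produces this motion.

### C. The property that matters

The example works because $\xi$ can retreat *on average*. Along a sinusoid of frequency $\omega$, the mean of $\dot\xi$ has the sign of $\operatorname{Re}W(i\omega)$. This suggests replacing monotonicity by
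$$\inf_{\omega\in\mathbb R}\operatorname{Re}W(i\omega)>0. \tag{10}$$
The quadratic form $s_nKs$ is indefinite unless $W$ is constant, so (10) does allow $\xi$ to reverse.

## IV. Main Results

### A. Exponential regulation with a non-monotone argument

**Theorem 1.** Let Assumptions 1–2 and (10) hold. There is an $m$, depending only on the degree of $\phi$, such that (4) achieves the control objective for every $\mathcal N$ that is enhanced of order $m$. If $\phi=0$, one can take $m=1$.

*Proof:* Consider a maximal solution. Write $\underline s=\underline s_{n-1}$ and $Ks=d\,s_n+H\underline s$. By (10), $d=W(\infty)>0$.

The vector $\underline s$ is the state of an exponentially stable linear system with input $s_n$. The transfer function from $s_n$ to $Ks$ is $W$. Let $2\epsilon$ be the infimum in (10). The standard passivity estimate [12], obtained from Parseval's identity for the truncated input, gives
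$$\int_0^ts_nKs\ge2\epsilon\int_0^ts_n^2-C\Big(\int_0^ts_n^2\Big)^{1/2}\ge\epsilon\int_0^ts_n^2-C .$$
Since $\dot\xi=s_nKs+\hat\theta^\top\dot{\hat\theta}/\gamma$, we obtain
$$\xi(t)\ge\epsilon\int_0^ts_n^2+\frac{|\hat\theta(t)|^2}{2\gamma}-C .$$
Thus $\xi$ is bounded below. With $X(t)=1+\max_{[0,t]}\xi^+$, stability of the $\underline s$-system gives
$$\int_0^t|s|^2+|\underline s(t)|^2+|\hat\theta(t)|^2\le CX(t). \tag{11}$$

The scaled regressor $\varphi=\mu\phi(\underline x_{n-1})$ is a polynomial in $(\underline s,\mu^{-1})$ that vanishes at $\underline s=0$. Put
$$\zeta=-\frac{H\underline s+\varphi^\top\hat\theta}{d},\qquad\text{so that}\qquad \dot\xi=d\,s_n(s_n-\zeta).$$
We have $\mu^{-1}\le1$, $|\dot{\underline s}|\le C|s|$ and $\dot{\hat\theta}=\gamma\varphi s_n$. Hence (11) gives
$$|\varphi|+|\zeta|+|\dot\zeta|\le CX^{j}|s|,$$
where $j$ depends only on $\deg\phi$, and $j=0$ if $\phi=0$. By (3),
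$$s_n\dot s_n\le b\mathcal N(\xi)\dot\xi+CX^j|s|^2 .$$
Lemma 1 now applies with $z=s_n$ and $m=2j+1$, so $\xi$ is bounded.

By (11), $s$ is square integrable and $\underline s,\hat\theta$ are bounded. Consequently $|\dot s|\le C|s|$, and $|s|^2$ has an integrable derivative. The solution is therefore bounded and global, and $s\to0$. Finally, $|\dot\xi|+|\dot{\hat\theta}|\le C|s|^2$, so $\xi$ and $\hat\theta$ converge. ∎

**Remark 1.** The function $W-k_n$ does not depend on $k_n$. Thus (10) is an explicit lower bound on the last backstepping gain, and it involves no bound on $\Delta$, $\theta$ or $b$.

**Remark 2.** If $\phi=0$ and $W(\infty)>0$, then (10) is also necessary for the objective to hold for all bounded $\Delta$. Indeed, if (10) fails, then $\operatorname{Re}W(i\omega_0)=0$ for some $\omega_0$. Along $\eta=\cos\omega_0t$, the pair $(s,\xi)$ is periodic or constant, and $s$ never vanishes. For any $\mathcal N$, this motion is produced by the bounded signal
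$$\Delta=\big[q(D)\eta-b\mathcal N(\xi)Ks\big]\frac{\mu x}{|\mu x|^2}.$$
The next two theorems use no such perturbation.

### B. Sustained oscillation under a finite gain margin

The matrix $A_1=A$ is Hurwitz. Let $(g_1,g_2)$ be the largest open interval containing $1$ on which $A_g$ is Hurwitz.

**Theorem 2.** Consider a nominal plant with $0<g_1$ and $g_2<\infty$. Let $r>g_2/g_1$ and $\mathcal N\not\equiv0$. There is a coefficient satisfying Assumption 2, with $\sup|b|\le r\inf|b|$, for which (2), (4) has a bounded solution such that $\inf_t|s(t)|>0$ and $\xi$ does not converge.

*Proof:* Choose a compact interval $I\subset(0,\infty)$ that contains $[g_1,g_2]$ in its interior and has endpoint ratio below $r$. Regard $g(t)\in I$ as a control for $\dot s=A_gs$. Steps 1 and 2 follow a familiar argument for control sets [11].

For $i=1,2$, the spectrum of $A_{g_i}$ lies in the closed left half-plane and meets the imaginary axis. Let $E_i\neq\{0\}$ be spanned by the real and imaginary parts of the eigenvectors for the eigenvalues on that axis. The motion on $E_i$ is quasi-periodic.

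*Step 1: Each $y\in E_i\setminus\{0\}$ has a neighborhood in $\mathbb R^n$ whose points can be steered to one another.*

Along $s(t)=e^{A_{g_i}t}y$, the analytic function $Ks(t)$ is not identically zero. Otherwise $s$ would solve $\dot s=As$ and decay. Since $(A_{g_i},B)$ is controllable, so is the linearization
$$\dot\chi=A_{g_i}\chi-B\,(Ks(t))\,\delta g\qquad\text{on }[0,1].$$
By the implicit function theorem, there are neighborhoods $O$ of $y$ and $O'$ of $s(1)$ such that every point of $O$ can be steered to every point of $O'$. By recurrence, $e^{-A_{g_i}\tau}y\in O'$ for some $\tau>0$. The neighborhood $O\cap e^{A_{g_i}\tau}O'$ has the required property.

*Step 2: Connecting the two margins.*

Choose $y_i\in E_i\setminus\{0\}$ on a periodic or constant solution of $\dot s=A_{g_i}s$. The set $E_i\setminus\{0\}$ is connected up to sign, so Step 1 steers each of its points to one of $\pm y_i$. By homogeneity and compactness, the same holds for every point whose direction is close enough to $E_i$.

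An open set is reachable from $y_1$. It contains a point outside the stable subspace of $A_{g_2}$. Under $g=g_2$, the direction of this point approaches $E_2$, as the Jordan form shows. Hence $y_1$ can be steered to one of $\pm y_2$. In the same way, $y_2$ can be steered to one of $\pm y_1$.

*Step 3: Balancing the argument.*

By (7), the integral of $s_nKs$ over a period of the solution through $y_i$ has the sign of $1-g_i$. The periodic solution through $y_1$ is therefore a loop $L_+$ with positive integral. Going to $\pm y_2$, staying for many periods and returning gives a path $L_-$ from $y_1$ to one of $\pm y_1$ with negative integral. The signs are immaterial because $s_nKs$ is even.

Concatenate these paths indefinitely. Use $L_+$ when the accumulated integral $\Xi(t)=\int_0^ts_nKs$ is nonpositive, and use $L_-$ otherwise. Then $|s|$ stays between two positive constants, and $\Xi$ is bounded but does not converge.

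Choose $\xi_0$ with $\mathcal N(\xi_0)\ne0$. The pair $(\epsilon s,\ \xi_0+\epsilon^2\Xi)$ solves (6) for
$$b=-\frac{g}{\mathcal N(\xi_0+\epsilon^2\Xi)}.$$
For small $\epsilon$, this coefficient has the stated properties. ∎

**Corollary 1.** Fix a nominal plant of order $n\ge2$, the gains $k_i$, and $r>1$. For all sufficiently large $\lambda$, the conclusion of Theorem 2 holds for every $\mathcal N\not\equiv0$.

*Proof:* The polynomial $q+gh=(1-g)q+gc_n$ is monic. Its next two coefficients are
$$-(1-g)n\lambda+O(1)\qquad\text{and}\qquad(1-g)\tbinom n2\lambda^2+O(\lambda).$$
For each fixed $g\ne1$, one of them is negative when $\lambda$ is large. Hence $g_1,g_2\to1$. ∎

**Corollary 2.** Consider a nominal plant with $n=2$ and $\alpha>0$. If $h_0>0$, every enhanced Nussbaum function achieves the objective for all coefficients satisfying Assumption 2. If $h_0<0$, no Nussbaum function does.

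*Proof:* We have $\operatorname{Re}W(i\omega)=(h_1\omega^2+k_1h_0)/(\omega^2+k_1^2)$. Apply Theorem 1 in the first case, and (9) with Theorem 2 in the second. ∎

**Remark 3.** For $\lambda=0$, Theorem 2 means that $x$ is not regulated. For $\lambda>0$, its solutions still satisfy $x=O(e^{-\lambda t})$, although the adaptation never settles. The next theorem shows that this estimate can also be lost.

### C. Unbounded solutions for every Nussbaum function

**Theorem 3.** Consider a nominal plant with $n=2$, $\alpha>0$, $h_0<0$ and $a_2^2+4a_1>0$. There is an $r>1$, depending only on $a,\lambda,k_1,k_2$, with the following property. For every $\mathcal N$ and every initial state with $x(0)\ne0$, some piecewise continuous $b:[0,\infty)\to[1,r]$ makes $(s,\xi)$ unbounded on its maximal interval of existence.

Suppose in addition that, for some $\ell>0$,
$$\limsup_{\xi\to\pm\infty}\ \min_{[\xi,\xi+\ell]}|\mathcal N|=\infty\quad\text{for both signs}. \tag{12}$$
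Then $e^{\lambda t}x(t)$ itself is unbounded.

Condition (12) holds for $e^{\xi^2}\sin\xi$ and for $\xi^2\cos\xi$.

*Proof:* The idea is to let $\xi$ retreat under a large coefficient, and then advance with a small coefficient wherever $\mathcal N$ resists the advance. It then passes the point from which it retreated.

*Step 1: Coordinates.*

The polynomial $q$ has roots $0<\rho_1<\rho_2$. Write $h(\sigma)=h_1(\sigma-w_0)$. Then $0<w_0<\rho_1$, because $h(0)<0<c_2(\rho_1)=h(\rho_1)$. Put
$$k=k_1,\qquad \rho=\tfrac12(\rho_1+\rho_2),\qquad z=s_2=\dot\eta+k\eta,\qquad w=\dot\eta/\eta .$$
A nonzero $s$ never reaches zero, so $w$ is well defined on the projective line. By (6),
$$\dot w=-q(w)-g\,h(w),\qquad \dot\xi=h_1\eta^2(w+k)(w-w_0).$$

For any gain, $w$ crosses $w_0$ only downward, and it passes through infinity only from $-\infty$ to $+\infty$. Define the arcs
$$\mathcal B=[-k,w_0],\qquad \mathcal F=\{w\le-k\}\cup\{\infty\}\cup\{w\ge\rho\}.$$
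The argument $\xi$ is nonincreasing on $\mathcal B$ and increasing outside it.

Since $q>0$ on $(-\infty,w_0]$ and $q(\rho)<0$, there are constants $\varepsilon,G>0$ with these properties:

- **(L)** If $g\le\varepsilon$, then $\dot w\le-q(w)/2$ on $(-\infty,w_0]$, and $\dot w>0$ at $w=\rho$. In particular, $w$ traverses $(-\infty,w_0]$ in bounded time.
- **(H)** If $g\ge2G/3$, then $\dot w\ge1$ on $[-k,w_0/2]$. In particular, $\mathcal B$ is forward invariant, and $|\eta|$ eventually grows exponentially there.

*Step 2: Two storage functions.*

On $\mathcal B$, let
$$S=\eta^2\psi(w),\qquad \psi(w)=\int_{-k}^w(\tau+k)e^{-\beta\tau}d\tau .$$
Take $\beta$ so large that $2w_0\psi(w_0)\ge q(w_0)\psi'(w_0)$. Then
$$\dot S=\eta^2(2w\psi-q\psi')+e^{-\beta w}g\,|\dot\xi| .$$
The smooth function $2w\psi-q\psi'$ is nonnegative at both ends of $\mathcal B$. It is therefore at least $-C(w+k)(w_0-w)$ on $\mathcal B$. So there are $\kappa,C_0>0$ such that
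$$\dot S\ge\big[\kappa\,b\mathcal N^--C_0(1+b\mathcal N^+)\big]|\dot\xi|\quad\text{on }\mathcal B. \tag{13}$$

On $\mathcal F$, put $y=\dot\eta-\rho\eta$. Let $F=z^2/2$ for $w\le-k$ and $F=zy/2$ for $w\ge\rho$. The two formulas agree at $\eta=0$. The function $F$ vanishes only at the ends of $\mathcal F$, and $\dot\xi\ge2h_1F$.

For $w\le-k$, we have $\eta z\le0$ and $\dot\xi\ge h_1z^2$. Thus
$$\dot F=-\eta z-k_2z^2+(1+b\mathcal N)\dot\xi\ge\Big(1-\frac{k_2}{h_1}+b\mathcal N\Big)\dot\xi,$$
and $k_2<h_1$.

For $w\ge\rho$, assume $\eta>0$ by symmetry. The input contributes $\frac12(1+y/z)\,b\mathcal N\dot\xi$ to $\dot F$, where $0\le y/z\le1$. Without the input,
$$\dot y=\rho y-q(\rho)\eta>0,\qquad \dot z=\dot y+(k+\rho)\dot\eta>0 .$$
The remaining contribution is therefore at least $\frac12z(\rho y-q(\rho)\eta)$, which dominates a positive multiple of $\dot\xi$. After decreasing $\kappa$, both cases give
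$$\dot F\ge\big[\kappa(1+b\mathcal N^+)-b\mathcal N^-\big]\dot\xi\quad\text{on }\mathcal F. \tag{14}$$

None of these constants depends on $\mathcal N$. Set
$$r=\max\Big\{2,\ \frac{2G}{\varepsilon},\ \frac{8(C_0+\kappa G)}{\kappa^2}\Big\},\qquad \nu=1+r\mathcal N^+ .$$

Let $\mathcal R$ be the set of states $(s,\xi)$ reachable from a given state with $s\ne0$ by piecewise continuous coefficients in $[1,r]$. Steps 3–5 show that $\mathcal R$ is unbounded. Suppose it is bounded, and put $\xi^*=\sup_{\mathcal R}\xi$.

We sometimes prescribe $b$ as a locally Lipschitz function of $\xi$. Evaluating it along the solution gives an admissible function of time. Every retreat below will satisfy
$$b\ge r/2\quad\text{or}\quad r\mathcal N^-(\xi)\le2G\qquad\text{at each instant}. \tag{15}$$

*Step 3: Starting a retreat of definite length.*

Let $g^*=r\mathcal N^-(\xi^*)$. Choose $\delta>0$ so that, on $U=[\xi^*-\delta,\xi^*]$,
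$$r\mathcal N^-\le2G\ \text{ if }g^*\le G,\qquad \tfrac56g^*\le r\mathcal N^-\le\tfrac43g^*\ \text{ if }g^*>G.$$
Start at a point of $\mathcal R$ whose argument $\xi_0$ satisfies
$$\xi_0>\xi^*-\frac\delta2,\qquad \int_{\xi_0}^{\xi^*}\mathcal N^-<\frac{\kappa\delta}{16}. \tag{16}$$

If $g^*\le G$, use $b=1$. While $\xi\in U$, property (L) applies and $w$ visits $\mathcal B$ at most once. If $\xi$ stayed in $U$ forever, then eventually $w>w_0$ and $\eta$ would be unbounded.

If $g^*>G$, use $b=g/\mathcal N^-(\xi)$ with a constant $g\in[\frac23g^*,\frac56g^*]$. This coefficient lies in $[r/2,r]$. By (H), the polynomial $q+gh$ has roots $w_-<-k$ and $w_+\in(w_0/2,w_0)$. Choose $g$ so that the current value of $w$ differs from $w_-$. If $\xi$ stayed in $U$ forever, then $w\to w_+$ and $\eta$ would again be unbounded. Here $\mathcal B$ is forward invariant.

In both cases $\xi$ leaves $U$. It can do so only at $\xi^*-\delta$, during the single visit of $w$ to $\mathcal B$. That visit begins at some $\xi_1\ge\xi_0$ and satisfies (15).

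*Step 4: Ending the retreat.*

Continue with $b=r$ until $w=-k$. If this happens in finite time, then $r\mathcal N^-\le2G$ at that instant, by (H) or by the first case of Step 3.

Otherwise $\xi$ decreases to a limit $\xi_\infty$. Boundedness and (H) give $r\mathcal N^-(\xi_\infty)\le G$, so $r\mathcal N^-\le2G$ near $\xi_\infty$. Since $b$ is constant, (7) shows that $s$ is square integrable. Switch to $b=1$ at a late time at which $|s|$ is small. By (L), $w$ reaches $-k$ within a fixed time. Meanwhile $\xi$ moves by $O(|s|^2)$, so it stays near $\xi_\infty$.

Either way, the retreat satisfies (15) and ends at a point with
$$w=-k,\qquad \xi=\xi_2\le\xi^*-\delta,\qquad \mathcal N^-(\xi_2)\le\varepsilon .$$

Condition (15) gives $b\mathcal N^-\ge\frac r2\mathcal N^--G$. We also have $S\ge0$, with $S=0$ at the end of the retreat. Integrating (13) over any final portion of the retreat therefore yields
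$$\int_{\xi_2}^{\xi}\mathcal N^-\le\frac{2(C_0+\kappa G)}{\kappa r}\int_{\xi_2}^{\xi}\nu\le\frac\kappa4\int_{\xi_2}^{\xi}\nu\qquad(\xi_2\le\xi\le\xi_1). \tag{17}$$

*Step 5: The advance.*

Now use $b=\min\{r,\ 1+r^2\mathcal N^+(\xi)\}$. Then $b\mathcal N^-=\mathcal N^-$ and $1+b\mathcal N^+\ge\nu/2$. By (L), $w$ enters the interior of $\mathcal F$. While it remains there, (14) gives
$$F\ge\int_{\xi_2}^{\xi}\Big(\frac\kappa2\nu-\mathcal N^-\Big).$$
For $\xi\le\xi_1$, inequality (17) shows that $F\ge\kappa(\xi-\xi_2)/4$. For $\xi_1\le\xi\le\xi^*$, inequalities (16) and (17) show that $F\ge\kappa\delta/16$.

After any initial time interval, $F$ is thus bounded below by a positive constant. So $w$ never leaves $\mathcal F$, and $\dot\xi\ge2h_1F$ drives $\xi$ beyond $\xi^*$. This contradiction proves that $\mathcal R$ is unbounded.

*Step 6: A single unbounded solution.*

The conclusion of Step 5 holds from every state with $s\neq0$. For $j=1,2,\dots$, steer to a state with $|s|+|\xi|\ge j$, and then hold $b=1$ for one time unit. If the solution escapes during a hold, keep $b=1$ afterwards. Otherwise the stages fill $[0,\infty)$. In both cases $b$ is piecewise continuous and $(s,\xi)$ is unbounded.

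Finally, assume (12) and suppose that $s$ is bounded. Then $\xi$ is unbounded, so it crosses intervals of length $\ell$ on which $|\mathcal N|\ge L$, with $L$ arbitrarily large. During such a crossing, $g$ has one sign and $|g|\ge L$. The signal $v=Ks$ satisfies
$$\dot\eta=w_0\eta+v/h_1,\qquad \dot v=-h_1gv+O(|s|),\qquad |s|\le C(|\eta|+|v|).$$
Multiply the two equations by $\eta$ and $v$, respectively, and integrate over the crossing. This gives
$$\int\eta^2\le C\Big(1+\int v^2\Big),\qquad L\int v^2\le C\Big(1+\int|s|^2\Big),$$
with $C$ independent of $L$. For large $L$, it follows that $\int v^2\le C/L$ and $\int|s|^2\le C$. Then $\ell\le\int|zv|\le C/\sqrt L$, which is impossible. Hence $s=e^{\lambda t}Tx$ is unbounded. ∎

**Remark 4.** These solutions satisfy (1) with $V=|s|^2/2$. Any boundedness lemma on $[0,\infty)$ that covers the coefficients of Assumption 2 therefore needs a hypothesis beyond (1), however fast $\mathcal N$ grows. Monotonicity is one such hypothesis, and Lemma 1 supplies another.

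## V. Examples

The values below come from (8) and (9), not from simulation. Unless stated otherwise, $k_1=k_2=1$.

*Linearized inverted pendulum.* For $\ddot x_1=x_1+b(t)u$, we have $h_0=3-\lambda^2$. Take $\mathcal N(\xi)=e^{\xi^2}\sin\xi$. If $\lambda<\sqrt3$, then $e^{\lambda t}x\to0$ for every admissible coefficient. If $\lambda>\sqrt3$, then from every nonzero initial state some admissible coefficient makes $e^{\lambda t}x$ unbounded. With a constant coefficient, every rate is achieved.

*No acceleration.* For $\ddot x_1=-3x_1+4\dot x_1+b(t)u$ and $\lambda=0$, the poles are $1$ and $3$, and $h_0=-1$. With the same $\mathcal N$, Theorem 3 makes the plant state itself unbounded.

*Wing rock.* The nominal data in [1] are $a_1=-26.6667$ and $a_2=0.67485$.

| $\lambda$ | $h_0$ | $g_1$ | $g_2$ | $g_2/g_1$ |
|---|---|---|---|---|
| $0$ | $-24.67$ | $0.252$ | $1.081$ | $4.3$ |
| $0.6$ | $-25.43$ | $0.484$ | $1.079$ | $2.2$ |

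In both rows, no Nussbaum function lets the undamped controller meet the objective for all admissible coefficients, even with exactly known aerodynamic parameters. At $\lambda=0$, Section III-B gives a sustained roll oscillation. The coefficient variation used here is larger than that simulated in [1].

At $\lambda=0.6$, the choice $k_1=k_2=5.2$ gives $h_0>0$. Theorem 1 then covers all bounded variations of the aerodynamic parameters, although $\xi$ need not be monotone.

## VI. Conclusion

For the plants considered here, the Nussbaum argument need not be monotone under a time-varying coefficient: strict passivity from the last backstepping error to the nominal control is enough. Some such restriction is necessary. A two-sided gain margin defeats every Nussbaum function, and at fixed backstepping gains a large assigned rate always creates such a margin.

Three questions remain open. For nominal plants with $n\ge3$, there is a gap between the conditions of Theorems 1 and 2. For second-order plants with repeated or complex poles, we proved sustained oscillation but not unboundedness. The positive result also does not cover mismatched regressors.
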